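\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JD}{J_{DR}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Convergence Proof for Stochastic Policy Gradient\\ in Domain Randomized LQR Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch stochastic gradient descent finds a nearly optimal controller for the domain randomized linear-quadratic regulator with high probability, provided the randomized systems are close together and the initial gain is good enough. We give a short, self-contained proof of this theorem of Nguyen-Le and Matni, with their constants. The proof rests on a quadratic expansion of the cost of a single system, whose relative error is controlled by the suboptimality of the gain. Averaging the expansion over systems gives both gradient dominance and the descent inequality. The same argument shows that the iterates remain stabilizing for every minibatch size, and that a minibatch of order $1/\varepsilon$, rather than $1/\varepsilon^2$, suffices for accuracy $\varepsilon$, up to logarithms.
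\end{abstract}

\section{Introduction}
Domain randomization (DR) trains one controller on many randomly drawn simulators so that it will tolerate model error \cite{Tobin}. The domain randomized linear-quadratic regulator (DR-LQR) \cite{FLMP} is a setting in which such training can be analyzed. Nguyen-Le and Matni \cite[Theorem 2]{NM} treat the version used in practice, where each step of stochastic gradient descent (SGD) draws new systems. They obtain an $\varepsilon$-suboptimal gain in $O(\log(1/\varepsilon))$ steps with high probability.

Their proof combines a Hessian bound from \cite{Bu}, a line-segment argument from \cite{Hu}, the approximate gradient dominance and remainder estimates of \cite{FLMP}, and the perturbation analysis of \cite{Fazel}. We replace these with a direct argument. The hypotheses force the initial gain to be nearly optimal for \emph{each system separately}. At such a gain, each cost exceeds its tangent plane by an amount comparable to an explicit quadratic form. Unlike gradient dominance, this property passes to averages with no remainder term. The only nonelementary result we use is the matrix Bernstein inequality, which \cite{NM} also uses.

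\subsection{Related Work: LQR Policy Gradient Methods}
The gradient formula, the cost-difference identity, and the bounds in Lemma~\ref{lem:gain}(a) are due to Fazel et al.\ \cite{Fazel}. We rederive them in a few lines, using Hewer's policy improvement step \cite{Hewer}. The LQR Hessian is known to be positive definite at the optimum (see \cite{Bu}), and Lemma~\ref{lem:gain}(b) is a quantitative form of this fact for finite increments. The passage from gradient dominance to rates for SGD is standard \cite{KNS}. Song et al.\ \cite{Song} analyze SGD when smoothness and gradient dominance hold only on sublevel sets, confining the iterates with high probability, and apply this to a single LQR system.

\subsection{Related Work: Domain Randomization}
Fujinami et al.\ \cite{FLMP} introduced the heterogeneity and initialization conditions on which \cite{NM} builds, for a sample-average cost, and later treated controllers with memory \cite{FIR}. Comparing costs across nearby systems by Lyapunov perturbation, as we do, is part of their approach. Wang et al.\ \cite{Wang} bound the difference between the gradients of nearby systems and use it to keep federated iterates stabilizing. Our Lemmas~\ref{lem:sys} and~\ref{lem:step} follow this idea. Lee and Matni \cite{LM} recently gave another proof of gradient dominance for a finite average of LQR costs. Their heterogeneity threshold is defined through derivative bounds obtained by compactness, so it does not supply the explicit threshold and constant of \cite{NM}.

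\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A Short Proof:} We prove \cite[Theorem 2]{NM}, including its gradient dominance assertion, without using any lemma from the LQR literature (Corollary~\ref{cor:NM}).
\item \textbf{Stronger Conclusions:} Under weaker hypotheses, the same proof gives almost sure feasibility of all iterates and a smaller minibatch (Theorem~\ref{thm:main}).
\end{itemize}

\section{Problem Description}
We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A system $\theta=[A,B]$ evolves by $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^{n_x}$, $u_t=-Kx_t\in\mathbb R^{n_u}$, and noise covariance $\Sigma_w\succeq I$. The stage cost has matrix $\cQ=\left[\begin{smallmatrix}Q&S\\S^\top&R\end{smallmatrix}\right]\succeq I$. Let $\lambda_w,\lambda_\cQ\ge1$ be the least eigenvalues of $\Sigma_w$ and $\cQ$. For a pair $(K,\theta)$, put
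\[
Z=\begin{bmatrix}I\\-K\end{bmatrix},\qquad F=\theta Z=A-BK,\qquad Q_K=Z^\top\cQ Z\succeq Z^\top Z\succeq I .
\]
The pair is \emph{stable} if $F$ has spectral radius below one. Its average cost is then
\[
J=J(K,\theta)=\tr(P\Sigma_w)=\tr(Q_K\Sigma),\quad\text{where}\quad P=Q_K+F^\top PF,\quad \Sigma=\Sigma_w+F\Sigma F^\top,
\]
and otherwise $J=\infty$. For a stable pair, these equations give
\begin{equation}\label{eq:basic}
P,\Sigma\succeq I,\qquad \tr P\le J/\lambda_w\le J,\qquad \tr\Sigma\le\|Z\Sigma^{1/2}\|_F^2\le J/\lambda_\cQ\le J,\qquad J\ge\lambda_w\lambda_\cQ\ge1 .
\end{equation}
Primes will denote the same objects for a second pair $(K',\theta')$.

Let $\theta$ be random with values in a compact set $\Theta$. A gain is \emph{feasible} if it stabilizes every system in $\Theta$, and we assume that one exists. The DR-LQR problem is to minimize $\JD(K)=\E\,J(K,\theta)$ over feasible gains. Since $J$ is smooth on the open set of stable pairs, $\nabla\JD(K)=\E\,\nabla J(K,\theta)$ at every feasible $K$. Minibatch SGD draws $M$ fresh independent systems $\theta_1,\dots,\theta_M$ at each of $N\ge1$ steps and sets
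\begin{equation}\label{eq:sgd}
K_{\ell+1}=K_\ell-\eta\,g(K_\ell),\qquad g(K)=\frac1M\sum_{i=1}^M\nabla J(K,\theta_i).
\end{equation}

The cost $J=\sum_{t\ge0}\tr(Q_KF^t\Sigma_wF^{t\top})$ is lower semicontinuous and at least $\|K\|_F^2$. By Fatou's lemma, so is $\JD$. Hence the following minima over all gains are attained:
\[
j=\min_{K,\ \theta\in\Theta}J(K,\theta)=J(K_\circ,\theta_\circ),\qquad J_\star=\min_K\JD(K)=\JD(K^\star),\qquad 1\le j\le J_\star .
\]
Proposition~\ref{prop:het} will show that $K^\star$ is feasible, so $f(K)=\JD(K)-J_\star$ is the suboptimality of $K$.

Let $d=\diam\Theta$ in the operator norm, $\bar\theta=\max_\Theta\|\theta\|$, and $\tau=\max\{1,\max_\Theta\|B\|\}$. The hypotheses of \cite{NM} are
\begin{gather}
d\le\inf_{\theta\in\Theta}\frac{1}{50000\max\{\bar\theta,1\}\,(\min_KJ(K,\theta))^6},\label{eq:NMhet}\\
K_0\in\cS=\Big\{K:\ \JD(K)\le8J_\star,\ \ \|\nabla\JD(K)\|_F\le\frac1{2^8\tau\JD(K)^3}\Big\}.\notag
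\end{gather}
\emph{Throughout, we assume only the following consequence of \eqref{eq:NMhet}:}
\begin{equation}\label{eq:het}
\tau\,d\,j^5\le1/50000 .
\end{equation}

\section{Analysis of the DR-LQR Cost}
We first compare two closed loops in general. We then vary the gain alone and the system alone, and finally average over $\Theta$.

\subsection{Comparing Two Closed Loops}
\begin{lemma}[Cost Comparison]\label{lem:cost}
Let $(K,\theta)$ be stable, let $(K',\theta')$ be any pair, and put $V=Q_{K'}+F'^\top PF'-P$.
\begin{enumerate}
\item[(a)] If $(K',\theta')$ is stable, then $J'-J=\tr(V\Sigma')$, and $V\preceq aQ_{K'}$ implies $P'-P\preceq aP'$.
\item[(b)] If $V\preceq aQ_{K'}$ with $a<1$, then $(K',\theta')$ is stable and $J'\le J/(1-a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $P'-P=V+F'^\top(P'-P)F'$, so $P'-P=\sum_t(F'^\top)^tVF'^t$, which gives both claims. In (b), $P-F'^\top PF'\succeq(1-a)Q_{K'}\succ0$, so $F'$ is stable by Lyapunov's criterion. Then (a) gives $(1-a)P'\preceq P$.
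\end{proof}

\begin{lemma}[Covariance Comparison]\label{lem:cov}
For two stable pairs and any $n_x\times n_x$ matrix $X$,
\[
|\tr(X(\Sigma'-\Sigma))|\le2\sqrt{JJ'}\,\|X\|\,\|P^{1/2}(F'-F)\Sigma'^{1/2}\|_F .
\]
\end{lemma}
\begin{proof}
We may replace $X$ by its symmetric part. Let $Y=X+F^\top YF$. Since $\pm X\preceq\|X\|Q_K$, we have $\pm Y\preceq\|X\|P$, so $Y=P^{1/2}UP^{1/2}$ with $\|U\|\le\|X\|$. Subtracting $\tr(X\Sigma)=\tr(Y\Sigma_w)=\tr(Y(\Sigma'-F'\Sigma'F'^\top))$ from $\tr(X\Sigma')=\tr(Y(\Sigma'-F\Sigma'F^\top))$ gives
\[
\tr(X(\Sigma'-\Sigma))=\tr\big(P^{1/2}UP^{1/2}(F'-F)\Sigma'(F'+F)^\top\big).
\]
Because $F^\top PF\preceq P$ and $F'\Sigma'F'^\top\preceq\Sigma'$, both $\|P^{1/2}F\Sigma'^{1/2}\|_F^2$ and $\|P^{1/2}F'\Sigma'^{1/2}\|_F^2$ are at most $\tr(P\Sigma')\le JJ'$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{LQR Cost is Nearly Quadratic Near its Minimum}
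For a stable pair, define
\[
H=R+B^\top PB\succeq I,\qquad E=RK-S^\top-B^\top PF,\qquad e=\|H^{-1/2}E\|_F .
\]
If $\theta'=\theta$ and $K'=K+\Delta$, expanding the matrix $V$ of Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:V}
V=\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta\ \succeq\ -E^\top H^{-1}E,
\end{equation}
with equality at $\Delta=-H^{-1}E$. Thus, when $K'$ is stabilizing,
\begin{equation}\label{eq:diff}
J'-J=2\langle E\Sigma',\Delta\rangle+q,\qquad q:=\|H^{1/2}\Delta\Sigma'^{1/2}\|_F^2\ \ge\ \|H^{1/2}\Delta\|_F^2\ \ge\ \|\Delta\|_F^2 .
\end{equation}
Letting $\Delta\to0$ identifies the gradient $G:=\nabla J(K,\theta)=2E\Sigma$. In particular, $2\|E\|_F\le\|G\|_F$.

\begin{lemma}[Changing the Gain]\label{lem:gain}
Let $K$ and $K'=K+\Delta$ stabilize the same system $\theta\in\Theta$. Then
\begin{enumerate}
\item[(a)] $e^2\le J-j$ and $J-J'\le\frac14J'\|G\|_F^2$;
\item[(b)] $\big|J'-J-\langle G,\Delta\rangle-q\big|\le4e\sqrt{JJ'}\;q$.
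\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the gain $K-H^{-1}E$ we have $V=-E^\top H^{-1}E\preceq0$. By Lemma~\ref{lem:cost}, this gain is stabilizing and its cost is at most $J-e^2$. Hence $j\le J-e^2$. For any stabilizing $K'$, \eqref{eq:V} gives $J-J'\le\tr(E^\top H^{-1}E\Sigma')\le J'\|E\|_F^2$.

(b) By \eqref{eq:diff}, the left side is $2|\tr(\Delta^\top E(\Sigma'-\Sigma))|$. Apply Lemma~\ref{lem:cov} with $X=\Delta^\top E$. Here $\|X\|\le e\|H^{1/2}\Delta\|\le e\sqrt q$. Also $F'-F=-B\Delta$, and $\|P^{1/2}B\Delta\Sigma'^{1/2}\|_F\le\sqrt q$ because $B^\top PB\preceq H$.
\end{proof}

\subsection{Costs and Gradients Vary Little over $\Theta$}
\begin{lemma}[Changing the System]\label{lem:sys}
Let $K'=K$ and $\theta,\theta'\in\Theta$, with $(K,\theta)$ stable.
\begin{enumerate}
\item[(a)] If $3dJ<1$, then $J'\le J/(1-3dJ)$.
\item[(b)] If $J,J'\le c<\infty$, then $|J'-J|\le3dc^2$ and $\|G'-G\|_F\le2dc^2\big(\|G\|_F+\tau(2+3c)\big)$.
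\end{enumerate}
\end{lemma}
\begin{proof}
Here $V=F'^\top PF'-F^\top PF$ and $F'-F=(\theta'-\theta)Z$. For any vector $x$,
\[
\|P^{1/2}Fx\|\le\|P^{1/2}x\|\le\sqrt J\,\|Zx\|,\qquad \|P^{1/2}(F'-F)x\|\le d\sqrt J\,\|Zx\| .
\]
So $V\preceq(2d+d^2)JZ^\top Z\preceq3dJQ_K$, and Lemma~\ref{lem:cost}(b) gives (a).

In (b), Lemma~\ref{lem:cost}(a) gives $P'-P\preceq3dcP'$, and by symmetry $P-P'\preceq3dcP$. Hence $|J'-J|$ and $\|P'-P\|$ are at most $3dc^2$. Since $\|P^{1/2}(\theta'-\theta)Z\Sigma'^{1/2}\|_F\le dc$, Lemma~\ref{lem:cov} with $X=vv^\top$, $\|v\|=1$, gives $\|\Sigma'-\Sigma\|\le2dc^2$. Next,
\[
E-E'=(B'-B)^\top P'F'+B^\top(P'-P)F'+B^\top P(\theta'-\theta)Z .
\]
By \eqref{eq:basic} and $F'\Sigma'F'^\top\preceq\Sigma'$, both $\|F'\Sigma'\|_F$ and $\|Z\Sigma'\|_F$ are at most $c$. Thus $\|(E-E')\Sigma'\|_F\le dc^2+3\tau dc^3+\tau dc^2$. Substitute these bounds into $G'-G=2E(\Sigma'-\Sigma)+2(E'-E)\Sigma'$.
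\end{proof}

The next proposition is the only place where the constant in \eqref{eq:het} enters. Put $\beta=1/(200j^2)$.

\begin{proposition}[Heterogeneity]\label{prop:het}
We have $J_\star\le j+\beta$. If $\JD(K)\le8J_\star$, then $K$ is feasible, and for all $\theta\in\Theta$,
\begin{align}
|J(K,\theta)-\JD(K)|&\le\beta,\label{eq:H1}\\
\|\nabla J(K,\theta)-\nabla\JD(K)\|_F&\le m(K):=\max\Big\{\|\nabla\JD(K)\|_F,\ \frac1{10j^2}\Big\}.\label{eq:H2}
\end{align}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sys}(a), $J_\star\le\JD(K_\circ)\le j/(1-3dj)\le1.01j$. So some system in $\Theta$ has cost at most $8.08j$ under $K$. By Lemma~\ref{lem:sys}(a) again, all have cost at most $8.08j/(1-25dj)\le9j$.

Now apply Lemma~\ref{lem:sys}(b) with $c=9j$ and average over $\theta'$. Since $243dj^2\le\beta$, we get \eqref{eq:H1}. The left side $u$ of \eqref{eq:H2} satisfies
\[
u\le162dj^2\big(u+\|\nabla\JD(K)\|_F+29\tau j\big)\le0.004\big(u+m(K)\big)+0.094/j^2\le0.004u+0.944\,m(K),
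\]
so $u\le m(K)$. Finally, \eqref{eq:H1} at $(K_\circ,\theta_\circ)$ gives $J_\star\le\JD(K_\circ)\le j+\beta$.
\end{proof}

\subsection{DR-LQR Cost is Gradient Dominated and Smooth}
The rest of the proof takes place in the sublevel set
\[
\cN=\{K:\ \JD(K)\le j+2\beta\}.
\]
It contains $K^\star$, and Proposition~\ref{prop:het} applies to all its elements. By \eqref{eq:H1} and Lemma~\ref{lem:gain}(a),
\begin{equation}\label{eq:near}
J\le j+3\beta\le1.015j,\qquad e^2\le3\beta\le1/64\qquad\text{for all }K\in\cN,\ \theta\in\Theta .
\end{equation}
Given a feasible initial gain $K_0$, set $J_0=\JD(K_0)\ge j$ and
\[
h=\|\cQ\|+2\bar\theta^2J_0/\lambda_w,\qquad s=2J_0/\lambda_\cQ,\qquad L=4hs\ge8 .
\]
By \eqref{eq:basic}, $\|H\|\le h$ and $\|\Sigma\|\le s$ whenever $\theta\in\Theta$ and $J\le2j$.

\begin{proposition}[Gradient Dominance and Smoothness]\label{prop:geom}
We have $\cS\subseteq\cN$. For every $K\in\cN$,
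\begin{equation}\label{eq:PL}
f(K)\le\tfrac12\|\nabla\JD(K)\|_F^2 .
\end{equation}
If moreover $J(K+\Delta,\theta)\le2j$ for all $\theta\in\Theta$, then
\begin{equation}\label{eq:smooth}
f(K+\Delta)\le f(K)+\langle\nabla\JD(K),\Delta\rangle+\tfrac L2\|\Delta\|_F^2 .
\end{equation}
\end{proposition}
\begin{proof}
If $K\in\cS$, then \eqref{eq:H2} gives $\|\nabla J(K,\theta_\circ)\|_F\le(\frac1{256}+\frac1{10})/j^2\le0.11/j^2$. Lemma~\ref{lem:gain}(a), with $\theta=\theta_\circ$ and $K'=K_\circ$, gives $J(K,\theta_\circ)-j\le0.11^2/(4j^3)\le\beta$. By \eqref{eq:H1}, $K\in\cN$.

Now let $K\in\cN$ and $\theta\in\Theta$. By \eqref{eq:near}, the error factor in Lemma~\ref{lem:gain}(b) satisfies
\[
\big(4e\sqrt{JJ'}\big)^2\le0.2436\,J'/j .
\]
For $K'=K^\star$ we have $J'\le1.015j$, so the factor is at most $\frac12$ and $J'\ge J+\langle G,\Delta\rangle+\frac12\|\Delta\|_F^2$. Averaging over $\theta$ and completing the square gives \eqref{eq:PL}.

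If only $J'\le2j$, the factor is at most $1$, so $J'\le J+\langle G,\Delta\rangle+2q$. Since $q\le hs\|\Delta\|_F^2$, averaging gives \eqref{eq:smooth}.
\end{proof}

\section{Convergence Analysis of Minibatch SGD}
\subsection{One-Step Analysis}
The following lemma is deterministic: it holds for every minibatch.

\begin{lemma}[Invariance and Contraction]\label{lem:step}
Let $K\in\cN$, $0<\eta\le1/L$, and $\theta_1,\dots,\theta_M\in\Theta$. Put $K^+=K-\eta g(K)$ and $\xi=g(K)-\nabla\JD(K)$. Then $K^+\in\cN$ and
\begin{equation}\label{eq:step}
f(K^+)\le(1-\eta)f(K)+\tfrac\eta2\|\xi\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:near}, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:Gbound}
\|G\|_F=2\|E\Sigma\|_F\le2\sqrt h\,e\,s\le s\sqrt h/4 .
\end{equation}
So $\Delta=-\eta g(K)$ has $\|H^{1/2}\Delta\|\le\eta hs/4\le1/16$ for every $\theta\in\Theta$, and \eqref{eq:V} gives $\|V\|\le\frac1{64}+\frac1{256}<\frac14$. By Lemma~\ref{lem:cost}(b), $J(K^+,\theta)\le\frac43J(K,\theta)\le2j$. Thus \eqref{eq:smooth} applies, and since $L\eta\le1$,
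\[
f(K^+)\le f(K)-\eta\langle\nabla\JD(K),g(K)\rangle+\tfrac\eta2\|g(K)\|_F^2
=f(K)-\tfrac\eta2\|\nabla\JD(K)\|_F^2+\tfrac\eta2\|\xi\|_F^2 .
\]
With \eqref{eq:PL}, this proves \eqref{eq:step}.

If $\|\xi\|_F\le\|\nabla\JD(K)\|_F$, the last display gives $f(K^+)\le f(K)$, so $K^+\in\cN$. Otherwise \eqref{eq:H2}, averaged over the minibatch, forces $\|\xi\|_F\le1/(10j^2)$, so $\frac12\|\xi\|_F^2\le\beta$. Then \eqref{eq:step} gives
\[
\JD(K^+)\le(1-\eta)\JD(K)+\eta(J_\star+\beta)\le j+2\beta .\qedhere
\]
\end{proof}

\subsection{Concentration of the Minibatch Gradient}
As in \cite{NM}, let $\bar G$ and $\sigma$ bound the error of a single sample at $K$:
\begin{equation}\label{eq:noise}
\|\nabla J(K,\theta)-\nabla\JD(K)\|_F\le\bar G\ \text{ a.s.},\qquad
\E\|\nabla J(K,\theta)-\nabla\JD(K)\|_F^2\le\sigma^2 .
\end{equation}
Any valid bounds may be used. By Lemma~\ref{lem:sys}(b) with $c=2J_0$ and by \eqref{eq:Gbound}, the explicit choice
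\[
\bar G=\sigma=2dJ_0^2\big(s\sqrt h+32\tau J_0\big)
\]
is valid on all of $\cN$.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} for column vectors. It states that if $v_1,\dots,v_M\in\mathbb R^n$ are independent and centered, with $\|v_i\|\le\bar G$ almost surely and $\E\|v_i\|^2\le\sigma^2$, then for $t>0$,
\begin{equation}\label{eq:bern}
\Pr\Big\{\Big\|\frac1M\sum_iv_i\Big\|\ge t\Big\}\le(n+1)\exp\Big(-\frac{Mt^2}{2(\sigma^2+\bar Gt/3)}\Big).
\end{equation}

\subsection{High-Probability Convergence}
\begin{theorem}[Convergence of Minibatch SGD]\label{thm:main}
Assume \eqref{eq:het}. Run \eqref{eq:sgd} from $K_0\in\cN$ (for instance, from $K_0\in\cS$) with $0<\eta\le1/L$.
\begin{enumerate}
\item[(a)] For every $M\ge1$, almost surely all iterates lie in $\cN$. In particular, they are feasible and satisfy $f(K_\ell)\le1/100$.
\item[(b)] Let $\varepsilon>0$, $\delta\in(0,1)$, and $0<\varepsilon_\nabla\le\sqrt\varepsilon$. Suppose that \eqref{eq:noise} holds at every $K\in\cN$ with $f(K)\le\max\{\varepsilon,f(K_0)\}$. If
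\[
(1-\eta/2)^Nf(K_0)\le\varepsilon,\qquad
M\ge\frac{2(\sigma^2+\bar G\varepsilon_\nabla/3)}{\varepsilon_\nabla^2}\log\frac{N(n_xn_u+1)}\delta,
\]
then $f(K_N)\le\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:step} and the bound $f\le2\beta$ on $\cN$.

For (b), call a step \emph{accurate} if $\|\xi\|_F\le\varepsilon_\nabla$. By \eqref{eq:step}, an accurate step has $f(K^+)\le(1-\eta/2)\max\{f(K),\varepsilon\}$. So if the first $\ell$ steps are accurate, then
\[
f(K_\ell)\le\max\{\varepsilon,\ (1-\eta/2)^\ell f(K_0)\}.
\]
In that case \eqref{eq:noise} holds at $K_\ell$. Conditionally on the past, \eqref{eq:bern} with $n=n_xn_u$ shows that the next step is inaccurate with probability at most $\delta/N$. Hence all $N$ steps are accurate with probability at least $1-\delta$.
\end{proof}

It remains to compare constants. Those of \cite{NM} are $\mu=1/8$, a feasibility radius $c_g>0$ whose value we do not need, and
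\begin{gather*}
L_K=L\Big(1+\frac{4\bar\theta^2J_0}{\lambda_w^2}\Big),\\
L_{\rm cost}=4\JD(K)\|\cQ\|\Big(2\|K\|+\frac1{4\bar\theta}\Big)
+\frac{8\bar\theta\JD(K)^{5/2}}{\sqrt{\lambda_w\lambda_\cQ}}\Big(\bar\theta\sqrt{\frac{2\JD(K)}{\lambda_w\lambda_\cQ}}+1\Big).
\end{gather*}
At whichever feasible gain $K$ the last formula is evaluated, \eqref{eq:basic} gives $L_{\rm cost}\ge1/\bar\theta+\bar\theta\ge2$.

\begin{corollary}[Theorem 2 of \cite{NM}]\label{cor:NM}
Assume \eqref{eq:NMhet}. Then $\JD$ is $\mu$-gradient dominated on $\cS$, that is, $f\le4\|\nabla\JD\|_F^2$ there. Let $K_0\in\cS$, $\varepsilon>0$, and $\delta\in(0,1)$, and let $\bar G,\sigma$ be as in Theorem~\ref{thm:main}(b). Run \eqref{eq:sgd} with $\eta=1/L_K$ and
\begin{gather*}
N\ge\log\frac{f(K_0)}\varepsilon\Big/\log\frac{8L_K}{8L_K-1},\qquad
0<\varepsilon_\nabla\le\min\Big\{\frac{\mu\varepsilon}{2L_{\rm cost}},\,c_g\Big\},\\
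M\ge\frac{4(\sqrt2\sigma^2+\bar G\varepsilon_\nabla/3)}{\varepsilon_\nabla^2}\log\frac{2N(n_xn_u+1)}\delta .
\end{gather*}
Then, with probability at least $1-\delta$, all iterates are feasible and $\JD(K_N)-\JD(K^\star)\le\varepsilon$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:geom} gives gradient dominance and $K_0\in\cN$, and $\eta\le1/L$ since $L_K\ge L$. Theorem~\ref{thm:main}(a) gives feasibility and settles the case $\varepsilon\ge1$. If $\varepsilon<1$, then $\varepsilon_\nabla\le\varepsilon/32\le\sqrt\varepsilon$. Also $(1-\eta/2)^Nf(K_0)\le(1-\frac1{8L_K})^Nf(K_0)\le\varepsilon$, and $M$ is large enough for Theorem~\ref{thm:main}(b).
\end{proof}

The statement in \cite{NM} reads $\eta\le1/L_K$, while its analysis takes $\eta=1/L_K$. No fixed $N$ can work as $\eta\to0$, so smaller steps require $N$ to depend on $\eta$. The proof above covers every $\eta\in[1/(4L_K),1/L_K]$ with the stated $N$. It covers every $\eta\le1/L_K$ once $L_K$ is replaced by $1/\eta$ in the bound on $N$.

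\section{Conclusions and Future Work}
Under small heterogeneity, the DR-LQR cost inherits gradient dominance and smoothness from one quadratic expansion of the individual costs, and a sublevel set is invariant under every minibatch step. These facts give the theorem of \cite{NM}. Taking $\varepsilon_\nabla=\sqrt\varepsilon$ in Theorem~\ref{thm:main} also reduces the minibatch size from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, up to logarithms.

The argument depends on one gain being nearly optimal for all systems at once. Distributions wide enough to rule this out, which are the ones of most practical interest, will need a different approach.

\end{document}
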